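# Competitive epidemic networks with one prescribed layer and many stable outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two competing viruses in the deterministic Susceptible–Infected–Susceptible (SIS) model on a two-layer network with $n\ge2$ nodes. Ye et al. showed that, given the layer of one virus, the other layer can be designed so that both survival-of-the-fittest equilibria are stable. We ask how many stable equilibria such a design can have in total, when the given layer is strongly connected and supercritical and the designed layer is unrestricted. The maximum is always at least $\lfloor n/2\rfloor+1$. It is $2^{\Theta(n)}$ for every symmetric layer of bounded degree whose reproduction number is bounded away from one. It is $2^{\Omega(n^{2/3})}$ for almost every layer whose endemic prevalence is bounded below and in which no link carries more than a small fixed share of the infection pressure on a node. This last class contains layers arbitrarily close to homogeneous mixing. The superpolynomial bounds come from a procedure that builds many bistable switches and removes the interference between them.

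## 1. Introduction

When two viruses confer protection against each other, the long-term result of their competition can depend on how the epidemic started. The networked bivirus SIS model is a standard setting for this phenomenon [2, 5, 6]. Each virus spreads over its own layer of a common set of populations. Typically the system settles either at a *survival-of-the-fittest* equilibrium, where one virus has eliminated the other, or at a *coexistence* equilibrium.

Both survival equilibria can be stable at once, as was found for three nodes in [4] and for two nodes in [2]. Ye, Anderson, Janson, Gracy and Johansson [1] proved a design theorem for any number of nodes: an essentially arbitrary layer for virus 1 can be paired with a layer for virus 2 that makes both equilibria stable. This guarantees two stable outcomes.

Larger counts have been obtained by exercising more freedom. Anderson and Ye [3] exhibited four stable equilibria by weakly coupling two bistable pairs of nodes. That idea extends to many pairs, but it requires both layers to be tailored and nearly disconnected. Weak coupling also underlies an exponential count for threshold networks in [10]. Other work obtains multistability by changing the nonlinearity [8, 9]. None of these approaches applies to the standard model with a prescribed layer. We therefore ask: *how many stable outcomes can be produced when only the second layer may be designed?*

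Our main contribution is to show that the answer is superpolynomial in $n$ for broad classes of given layers. Throughout, the given layer is strongly connected and supercritical, and both survival equilibria are kept stable.

- Every such layer admits $\lfloor n/2\rfloor+1$ stable outcomes.
- Every symmetric layer of bounded degree, with reproduction number bounded away from one, admits $2^{\Omega(n)}$. This is optimal up to the constant in the exponent.
- Almost every layer that remains supercritical after deletion of some fixed fraction of its nodes admits $2^{\Omega(\sqrt n)}$.
- Almost every layer with prevalence bounded below and no dominant links admits $2^{\Omega(n^{2/3})}$. Here "almost every" can be replaced by an explicit rank condition.

The last case is the most demanding, because each node may interact almost equally with all the others. To our knowledge, no bound beyond two was known for a general prescribed layer. The improvement has a cost: the procedure of [1] alters only a few entries of the given layer, whereas our second layers are complete graphs with weights of very different sizes.

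### Paper Outline

Section 2 describes the model and the problem. Section 3 states the results and the construction, with proofs deferred to the appendices. Section 4 treats two families of networks, and Section 5 concludes.

### Notation and Preliminaries

The node set is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Vector and matrix inequalities hold in every entry, including strict ones. We write $\circ$ for the entrywise product. Quotients, maxima and absolute values of vectors are also entrywise. The spectral radius is $\rho(\cdot)$, and $A_{RC}$ is the submatrix with rows $R$ and columns $C$.

If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is an in-neighbour of $i$. We set $\Gamma(i)=\{i\}\cup\{j:a_{ij}>0\}$. A Metzler matrix has nonnegative off-diagonal entries. "Stable" means locally exponentially stable, and "almost every" refers to Lebesgue measure on positive matrices.

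## 2. Bivirus Network Model

Let $x_i$ and $y_i$ be the fractions of population $i$ infected with virus 1 and virus 2. With $s=\mathbf 1-x-y$ and nonnegative matrices $A,B$, the dynamics are

$$
\dot x=-x+s\circ Ax,\qquad \dot y=-y+s\circ By. \tag{1}
$$

The set $\Delta=\{x\ge0,\ y\ge0,\ x+y\le\mathbf 1\}$ is positively invariant [6]. The following assumption is in force throughout.

**Assumption 1.** *The matrix $A$ is irreducible and $\rho(A)>1$.*

In the absence of virus 2, virus 1 then has a unique nonzero equilibrium $\bar x$. It satisfies $0<\bar x<\mathbf 1$ and attracts every nonzero initial state [7]. If $B$ is irreducible and $\rho(B)>1$, we define $\bar y$ in the same way. Let $\bar X=\operatorname{diag}(\bar x)$ and $\bar Y=\operatorname{diag}(\bar y)$.

**Proposition 1** ([2, Theorem 3.10]). *The equilibrium $(\bar x,0)$ is stable if and only if $\rho((I-\bar X)B)<1$, and $(0,\bar y)$ is stable if and only if $\rho((I-\bar Y)A)<1$.*

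We call $Ax$ the *infection pressure* of virus 1. Put $\bar\lambda=A\bar x$, so that $\bar x=\bar\lambda/(\mathbf 1+\bar\lambda)$. The share of the pressure on node $i$ that comes from node $j$ is

$$
P_{ij}=a_{ij}\bar x_j/\bar\lambda_i .
$$

The matrix $P$ is stochastic and irreducible.

**Problem formulation.** Call $B$ a *rival* of $A$ if $B$ is nonnegative and irreducible, $\rho(B)>1$, and both survival equilibria are stable. Let $N(A)$ be the largest number of stable equilibria of (1) in $\Delta$, over all rivals $B$. The result of [1] is that $N(A)\ge2$. A stable equilibrium is a nonsingular solution of $2n$ quadratic equations, so Bézout's theorem gives

$$
N(A)\le4^n. \tag{2}
$$

We seek lower bounds on $N(A)$ for a given $A$.

## 3. Main Results

### 3.1. Preliminaries on monotone systems

Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$. In the coordinates $(x,-y)$, the Jacobian of (1) is

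$$
J=\begin{bmatrix}\operatorname{diag}(s)A-I-\operatorname{diag}(Ax)&\operatorname{diag}(Ax)\\ \operatorname{diag}(By)&\operatorname{diag}(s)B-I-\operatorname{diag}(By)\end{bmatrix}.
$$

It is Metzler on the convex set $\Delta$, so the flow preserves $\preceq$ [2, 11].

Call a state *rising* if $\dot x>0$ and $\dot y\le0$ there, and *falling* if $\dot x<0$ and $\dot y\ge0$. The velocity solves the variational equation, so trajectories from such states are respectively increasing and decreasing for $\preceq$. We use the following form of a standard argument for monotone systems [11].

**Lemma 1.** *Fix $A$. For almost every positive $B$ the following holds. If $z^-\preceq z^+$ in $\Delta$, with $z^-$ rising and $z^+$ falling, then there is an equilibrium between them that is either $(\bar x,0)$ or a stable coexistence equilibrium.*

### 3.2. Existence of many stable equilibria

The first result needs no further hypothesis. As in [1], its proof perturbs a layer having the same endemic equilibrium as $A$.

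**Theorem 1.** *For every $A$, $N(A)\ge\lfloor n/2\rfloor+1$.*

The remaining results use the switches of Section 3.3. We begin with sparse layers.

**Theorem 2.** *Let $m\ge1$, and suppose that $\Gamma(i_1),\dots,\Gamma(i_m)$ are pairwise disjoint. If the set $R$ of nodes outside their union satisfies $\rho(A_{RR})>1$, then $N(A)>2^m$.*

**Corollary 1.** *If $A$ is symmetric and each node has at most $d$ neighbours other than itself, then*

$$
\left\lfloor\frac{1-1/\rho(A)}{4(d+1)^2}\,n\right\rfloor\le\log_2N(A)\le2n .
$$

In a positive matrix all neighbourhoods coincide, and Theorem 2 gives nothing. The next two theorems cover that situation.

**Theorem 3.** *Let $m\ge1$ and $n\ge2m^2+2m+2$. Consider the positive matrices $A$ from which some $2m^2+1$ nodes can be deleted while leaving spectral radius greater than one. Almost every such $A$ satisfies $N(A)>2^m$.*

For example, almost every $A$ with at least one diagonal entry above one has $N(A)\ge2^{\sqrt{n/2}-2}$.

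Let $r(A)$ be the largest order of a nonsingular submatrix $A_{TC}$ with $T\cap C=\emptyset$. Almost every $A$ has $r(A)=\lfloor n/2\rfloor$.

**Theorem 4.** *For each $\gamma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and that*

1. *$\bar x_i\ge\gamma$ for all $i$;*
2. *at least half of the nodes $j$ satisfy $P_{lj}\le\gamma/400$ for all $l\ne j$.*

*Then $N(A)>2^m$ for every positive integer $m$ with $2m<r(A)$ and $m\le cn^{2/3}$.*

### 3.3. Systematic construction procedure

A *switching matrix* with *sensor* set $S$ is a nonnegative matrix $B$ with two properties:

- Each row $i\in S$ has a single nonzero entry $b_{ii}=1+\theta_i$, where $\theta_i>0$.
- The graph of $B$ on $\mathcal V\setminus S$ has no cycles or loops.

A node whose row is zero is called *idle*.

Suppose the pressure of virus 1 is frozen at $\lambda\ge0$. We define the response of virus 2 recursively along the acyclic graph:

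$$
\hat y_i(\lambda)=\frac{\max\{0,\theta_i-\lambda_i\}}{1+\theta_i}\quad(i\in S),\qquad
\hat y_l(\lambda)=\frac{(B\hat y)_l}{1+\lambda_l+(B\hat y)_l}\quad(l\notin S).
$$

A sensor is *on* if $\lambda_i<\theta_i$, and *off* otherwise. Put $\hat x=\lambda\circ(\mathbf 1-\hat y)/(\mathbf 1+\lambda)$ and $H(\lambda)=A\hat x(\lambda)$. Explicitly,

$$
\hat x_i=\frac{\lambda_i}{1+\max\{\lambda_i,\theta_i\}}\quad(i\in S),\qquad
\hat x_l=\frac{\lambda_l}{1+\lambda_l+(B\hat y)_l}\quad(l\notin S). \tag{3}
$$

The map $\hat y$ is nonincreasing. Hence $\hat x$ and $H$ preserve both $\le$ and $<$. At the state $(\hat x(\lambda),\hat y(\lambda))$, system (1) reads

$$
\dot x=s\circ(H(\lambda)-\lambda),\qquad\dot y=0. \tag{4}
$$

A *trap* is a box $[u,v]$ with $0<u\le v$, $H(u)>u$ and $H(v)<v$. A switching matrix is reducible, but the next lemma converts it into a rival.

**Lemma 2.** *Suppose a switching matrix has an idle node and $K\ge1$ pairwise disjoint traps, and each sensor is off throughout at least one of these traps. Then $N(A)\ge K+1$.*

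For sparse layers the traps can be written down directly. For dense layers we use the following procedure. Each switch has two sensors, exactly one of which will be on. That sensor saturates certain *relay* nodes with virus 2, which lowers its own pressure and keeps it on.

**Step 1.** Partition $\mathcal V$ into sensors $S=\{i_k^+,i_k^-:1\le k\le m\}$, relay groups $Z_1,\dots,Z_m$, a *source* $o$, and a set $U$ containing an in-neighbour of each sensor. Write $Z=\bigcup_kZ_k$. Choose $f_l\ge0$ on $S\cup U$, with $f_l=0$ on $S$ and at some node $p\in U$. Find a base state $x^0$ such that

$$
\lambda^0:=Ax^0>0,\qquad x^0_l=\frac{\lambda^0_l}{1+\lambda^0_l+f_l}\ \text{ on }S\cup U,\qquad x^0=0\ \text{ on }Z\cup\{o\}. \tag{5}
$$

Let $\kappa=\lambda^0/(\mathbf 1+\lambda^0)$. For $l\in S\cup U$, put

$$
D_{ll}=\frac{1+f_l}{(1+\lambda_l^0+f_l)^2},\qquad \chi_l=\frac{\lambda_l^0}{(1+\lambda_l^0+f_l)^2},
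$$

and let all other entries of $D$ be zero. Since $AD\lambda^0<\lambda^0$, the matrix $W=(I-AD)^{-1}A$ exists and is nonnegative.

**Step 2.** Find vectors $\phi^1,\dots,\phi^m$, with $\phi^k$ supported on $Z_k\cup U$, satisfying:

- **(C1)** $\mu^k:=W\phi^k$ is negative at $i_k^+$, positive at $i_k^-$, and zero at all other sensors;
- **(C2)** $Z_k$ contains nodes $j,j'$ with $\phi^k_j\ge\kappa_j$ and $\phi^k_{j'}\le-\kappa_{j'}$;
- **(C3)** $\sum_k|\phi^k_l|\le\chi_lf_l$ for every $l\in U$.

**Step 3.** For parameters $\epsilon,M>0$, define the non-sensor rows of $B$ as follows. Unspecified entries are zero.

- The source receives weight $M$ from each of $i_1^+$ and $i_1^-$.
- A relay $j\in Z_k$ with $\phi_j^k\neq0$ has $b_{jo}=\lambda_j^0/(2\epsilon|\phi^k_j|)$. It also receives weight $M$ from $i_k^+$ if $\phi_j^k<0$, or from $i_k^-$ if $\phi_j^k>0$. If $\phi^k_j=0$, put $b_{jo}=M$.
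- For $l\in U$ and each $k$ with $\phi_l^k\ne0$, take the relay $j$ from (C2) for which $\phi_j^k$ has the sign of $\phi_l^k$. Put $b_{lj}=\kappa_j|\phi^k_l|/(\chi_l|\phi^k_j|)$. Finally put $b_{lo}=f_l-\sum_{j\in Z}b_{lj}$, which is nonnegative by (C2) and (C3).

**Step 4.** Let $\mu^0=W\sum_k|\phi^k|$. For $i\in\{i_k^+,i_k^-\}$, set

$$
\theta_i=\lambda_i^0+\epsilon(\mu_i^0-|\mu_i^k|)+\epsilon^{3/2}.
$$

**Lemma 3.** *If Steps 1 and 2 can be carried out, then for small $\epsilon$ and subsequently large $M$, the matrix $B$ satisfies the hypotheses of Lemma 2 with $K=2^m$. Hence $N(A)>2^m$.*

Condition (C1) removes the interference between switches. Condition (C3) limits how much of that task any one node can perform. In the proof of Theorem 4 we spread the task so that each node carries a load $O(m^{3/2}/n)$, apart from a small error. This is the origin of the exponent $2/3$.

## 4. Case Studies

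### 4.1. Ring network

Let $a_{i,i\pm1}=\beta>1/2$, with indices modulo $n$ and all other entries zero. Choose $k$ with $2\beta\cos(\pi/(k+1))>1$, so that $k$ consecutive nodes sustain virus 1. For $n\ge k+3$, we place disjoint triples along the rest of the ring. Theorem 2 gives

$$
N(A)>2^{\lfloor(n-k)/3\rfloor}.
$$

For $\beta=1$ we may take $k=3$. A ring of 107 nodes thus has a rival with more than $2^{34}$ stable equilibria.

### 4.2. Nearly homogeneous mixing

Let all entries of $A$ lie in $[2/n,4/n]$. The row sums are at least two, so $\bar x\ge\frac12\mathbf 1$ and $P_{lj}\le4/n$. For large $n$, Theorem 4 applies with $\gamma=1/2$. Almost every such layer therefore has $2^{\Omega(n^{2/3})}$ stable outcomes against a suitable rival.

The bound does not deteriorate as $A$ approaches $(3/n)\mathbf 1\mathbf 1^\top$. For that matrix itself $r(A)=1$, and we obtain only the bound of Theorem 1.

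## 5. Conclusion

The two stable outcomes guaranteed in [1] can be raised to $\lfloor n/2\rfloor+1$ for every layer satisfying Assumption 1. They can be raised to superpolynomially many for the sparse and dense classes above. For symmetric layers of bounded degree that are bounded away from the epidemic threshold, the order of $\log N(A)$ is now determined.

For dense layers a gap remains between $n^{2/3}$ and $n$. We do not know whether superpolynomial growth holds for rank-one layers, or arbitrarily close to the threshold. We have also given no lower bounds on stability margins or basins of attraction, and the coexistence equilibria in Theorems 3 and 4 may lie very close together.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Regard the right side of (1) as a function of $(x,y)\in\operatorname{Int}\Delta$ and the positive matrix $B$. At a zero, the upper left block of $J$ is Metzler and maps $x$ to $-x\circ Ax<0$, so it is nonsingular. Varying $b_{ii}$ changes only $\dot y_i$, at rate $s_iy_i>0$. The total derivative is therefore onto. By the parametric transversality theorem [14], for almost every $B$ the matrix $J$ is nonsingular at all equilibria in $\operatorname{Int}\Delta$. Fix such a $B$.

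The trajectory $(x(t),y(t))$ from $z^-$ increases and stays below $z^+$. It therefore converges to an equilibrium $(x^*,y^*)$ between the two, with $x^*>0$. If $y^*=0$, this is $(\bar x,0)$. Otherwise the equilibrium equations place it in $\operatorname{Int}\Delta$, where $J$ is irreducible.

Let $\sigma$ be the Perron eigenvalue of $J$ at this point, with left eigenvector $\ell>0$. The vector $e(t)=(x^*-x(t),\,y(t)-y^*)$ is nonnegative, never zero, and tends to zero. Also,

$$
\tfrac{d}{dt}\ell^\top e=\sigma\,\ell^\top e+O\big((\ell^\top e)^2\big).
$$

This excludes $\sigma>0$. Nonsingularity excludes $\sigma=0$, so the equilibrium is stable. ∎

**Proof of Lemma 2.** We use the idle node to stabilize $(0,\bar y)$, and then make the matrix positive.

*Step 1.* For each trap, $u<H(u)\le A(u/(\mathbf 1+u))$. Starting from $u$, the iterates of $\lambda\mapsto A(\lambda/(\mathbf 1+\lambda))$ increase to its unique positive fixed point $\bar\lambda$. Thus $u<\bar\lambda$. Each sensor is off in some trap, so $\theta_i<\bar\lambda_i$ for all $i\in S$.

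Let $p$ be idle. The iterates $H^t(u)$ increase strictly to a fixed point $\lambda^*$ in the trap. By irreducibility, $\lambda_p^*>a_{pp}\lambda_p^*/(1+\lambda_p^*)$, that is, $1+\lambda_p^*>a_{pp}$. Replacing each $u$ by an iterate, we may assume that $1+u_p>a_{pp}$ in every trap. Choose $\theta_p>\max\{0,a_{pp}-1\}$ smaller than all these values $u_p$.

*Step 2.* Obtain $\tilde B$ from $B$ by setting $b_{pp}=1+\theta_p$ and adding a constant $M'$ to every other entry of column $p$. Up to a permutation, $\tilde B$ is triangular. Hence

$$
\rho((I-\bar X)\tilde B)=\max_{i\in S\cup\{p\}}\frac{1+\theta_i}{1+\bar\lambda_i}<1. \tag{6}
$$

Choose $0<w_p<\theta_p/(1+\theta_p)$ with $(1-w_p)a_{pp}<1$. Take the other entries $w_l<1$ so close to one that $\rho(\operatorname{diag}(\mathbf 1-w)A)<1$. Now fix $M'$ so large that

$$
(\mathbf 1-w)\circ\tilde Bw>w. \tag{7}
$$

Inequalities (6) and (7) persist for all $B'>\tilde B$ close to $\tilde B$. By (7), $\rho(B')>1$ and the single-virus trajectory from $w$ increases, so $\bar y\ge w$. Proposition 1 shows that $B'$ is a rival.

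*Step 3.* Fix a trap. By (4) and $B'\ge B$, the state $z^+=(\hat x(v),\hat y(v))$ is falling for $B'$.

Let $y'$ be the largest fixed point in $[0,1]^n$ of the monotone map $y\mapsto B'y/(\mathbf 1+u+B'y)$. Then $y'\ge\hat y(u)$. Every fixed point of the corresponding map for $\tilde B$ has $y_p=0$, because $\theta_p<u_p$. By the recursion defining $\hat y$, it is then at most $\hat y(u)$. Compactness gives $y'\to\hat y(u)$ as $B'\to\tilde B$.

Put $x'=u\circ(\mathbf 1-y')/(\mathbf 1+u)$. For $B'$ close to $\tilde B$ we have $Ax'>u$. At $z^-=(x',y')$ we then have $\dot y=0$ and $\dot x=s\circ(Ax'-u)>0$. So $z^-$ is rising, and $z^-\preceq z^+$.

Choose $B'$ outside the null set of Lemma 1. Since $(\bar x,0)$ is stable, each trap yields a stable equilibrium with $Ax^*\in[u,v]$. These $K$ equilibria are distinct, and $(0,\bar y)$ is one more. ∎

**Proof of Lemma 3.** The ordering "sensors, source, relays, $U$" shows that $B$ is a switching matrix for small $\epsilon$. Node $p$ is idle by (C3).

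*Step 1.* Obtain $D'\ge D$ by changing the sensor entries of $D$ to $1/(1+\lambda_i^0)$. Then $D'\lambda^0\le x^0$, strictly on $U$. Thus $AD'\lambda^0\le\lambda^0$, strictly on $S$, because each sensor has an in-neighbour in $U$. It follows that $D'AD'\lambda^0<x^0$ on $S\cup U$, and so $(AD')^2\lambda^0<\lambda^0$. Hence $w=(I-AD')^{-1}\mathbf 1$ is positive, and

$$
ADw\le AD'w=w-\mathbf 1. \tag{8}
$$

*Step 2.* For $\sigma\in\{-1,1\}^m$, put $\phi^\sigma=\sum_k(|\phi^k|+\sigma_k\phi^k)$ and

$$
\lambda^\sigma=\lambda^0+\epsilon W\phi^\sigma,\qquad u^\sigma=\lambda^\sigma-\epsilon^{5/4}w,\qquad v^\sigma=\lambda^\sigma+\epsilon^{7/4}w.
$$

By (C1), the sensor $i=i_k^{\sigma_k}$ has $\lambda_i^\sigma=\theta_i-\epsilon^{3/2}$. Its partner $i'$ has $\lambda_{i'}^\sigma=\theta_{i'}+2\epsilon|\mu_{i'}^k|-\epsilon^{3/2}$. For small $\epsilon$, precisely the sensors $i_k^{\sigma_k}$ are therefore on throughout $[u^\sigma,v^\sigma]$. The $2^m$ boxes are disjoint, and each sensor is off in some box.

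*Step 3.* Let $\lambda$ be $u^\sigma$ or $v^\sigma$, and first take the limit $M\to\infty$. Then $\hat y_o=1$ and $\hat x_o=0$. A relay $j\in Z_k$ is either saturated or driven only by the source. In both cases, (3) gives

$$
\hat x_j=\epsilon\phi_j^\sigma+O(\epsilon^2),\qquad 1-\hat y_j=\epsilon\phi^\sigma_j/\kappa_j+O(\epsilon^2).
$$

For $l\in U$, the choice of weights gives $(B\hat y)_l=f_l-\epsilon\phi_l^\sigma/\chi_l+O(\epsilon^2)$. Consequently, at every node other than a sensor that is on,

$$
\hat x_l(\lambda)=x_l^0+D_{ll}(\lambda_l-\lambda_l^0)+\epsilon\phi_l^\sigma+O(\epsilon^2). \tag{9}
$$

At a sensor $i$ that is on, (9) remains an upper bound. Moreover,

$$
\hat x_i(u^\sigma)=\frac{u_i^\sigma}{1+\theta_i}
=x_i^0+D_{ii}(\lambda_i^\sigma-\lambda_i^0)-\epsilon^{5/4}D'_{ii}w_i+O(\epsilon^{3/2}).
$$

Multiply by $A$, and use $W=ADW+A$ together with (8). This yields

$$
H(v^\sigma)\le v^\sigma-\epsilon^{7/4}\mathbf 1+O(\epsilon^2),\qquad
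H(u^\sigma)\ge u^\sigma+\epsilon^{5/4}\mathbf 1-O(\epsilon^{3/2}).
$$

Fix $\epsilon$ so small that $H(v^\sigma)<v^\sigma$ and $H(u^\sigma)>u^\sigma>0$ for all $\sigma$. These finitely many strict inequalities persist for large finite $M$. ∎

## Appendix B. Proofs of Theorems 1–4 and Corollary 1

**Proof of Theorem 1.** Let $L=\operatorname{diag}(\bar\lambda)$. For small $\tau>0$, define the positive stochastic matrix

$$
Q=I+\operatorname{diag}(\tau,\tau^2,\dots,\tau^n)(\mathbf 1\mathbf 1^\top/n-I).
$$

We take $B=(I+\epsilon\operatorname{diag}(g))LQ\bar X^{-1}$, with $g$ to be chosen and $\epsilon>0$ small. At $\epsilon=0$ we have $B\bar x=\bar\lambda>\bar x$. So for small $\epsilon$, $B$ is positive and $\rho(B)>1$.

At the state $x=\bar x\circ((1-\omega)\mathbf 1+\epsilon\xi)$, $y=\bar x\circ(\omega\mathbf 1-\epsilon\zeta)$, substitution in (1) gives

$$
\begin{aligned}
\dot x/\bar x&=\epsilon[(P-I)\xi-(1-\omega)L(\xi-\zeta)]+O(\epsilon^2),\\
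-\dot y/\bar x&=\epsilon[(Q-I)\zeta+\omega L(\xi-\zeta)-\omega g]+O(\epsilon^2).
\end{aligned} \tag{10}
$$

*Step 1.* For $0\le\omega<1$, the matrix $R_\omega=(I-P+(1-\omega)L)^{-1}(1-\omega)L$ is positive and stochastic. Let $\pi$ be the stationary distribution of $P$. We have $(I-P)R_\omega=(1-\omega)L(I-R_\omega)$, and hence $\pi^\top LR_\omega=\pi^\top L$. These identities force $R_\omega\to R_1:=\mathbf 1\pi^\top L/(\pi^\top\bar\lambda)$ as $\omega\to1$. The entries of $R_\omega$ are thus bounded away from zero on $[0,1]$.

Let $\nu(\omega)$ be the stationary distribution of the Markov generator

$$
G_\omega=Q-I+\omega L(R_\omega-I).
$$

The off-diagonal entries in row $l$ are comparable to $\tau^l+\omega$, with constants depending only on $A$. By the balance equations, $\nu_l(\omega)/\nu_n(\omega)$ is comparable to $(\tau^n+\omega)/(\tau^l+\omega)$.

Take $\omega_1=1$, $\omega_n=0$, and $\omega_k=\tau^k$ for $1<k<n$. The matrix with $(k,l)$ entry $\nu_l(\omega_k)/\nu_n(\omega_k)$ is bounded. Its diagonal is bounded away from zero, and its entries below the diagonal are $O(\tau)$. It is therefore nonsingular for small $\tau$. We can then choose $g$ so that $\beta_k:=\nu(\omega_k)^\top g$ equals $(-1)^{k+1}$ for $k<n$, and $\beta_n=-1$.

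*Step 2.* First-order perturbation of the Perron eigenvalue gives $\rho((I-\bar X)B)=1+\epsilon\beta_n+O(\epsilon^2)<1$.

By the implicit function theorem, $\bar y=\bar x\circ(\mathbf 1-\epsilon\zeta)+O(\epsilon^2)$, where $(Q-I-L)\zeta=g$. Multiplying by $\nu(1)^\top$ gives $-\nu(1)^\top LR_1\zeta=\beta_1>0$, so $\pi^\top L\zeta<0$. Hence $\rho((I-\bar Y)A)=1+\epsilon\pi^\top L\zeta+O(\epsilon^2)<1$, and $B$ is a rival.

*Step 3.* For $1<k<n$ and $\omega=\omega_k$, solve $G_\omega\zeta=\omega(g-\beta_k\mathbf 1)$. This is possible because the right side is orthogonal to $\nu(\omega)$. Put $\xi=R_\omega\zeta+\delta\beta_k\mathbf 1$, where $0<\delta\bar\lambda<\mathbf 1$. The brackets in (10) become

$$
-\beta_k(1-\omega)\delta\bar\lambda\qquad\text{and}\qquad-\beta_k\omega(\mathbf 1-\delta\bar\lambda).
$$

For small $\epsilon$ we obtain strictly ordered interior states $z_2\preceq\dots\preceq z_{n-1}$, rising for even $k$ and falling for odd $k$. All inequalities are strict, so we may perturb $B$ out of the null set of Lemma 1. The pairs $(z_2,z_3),(z_4,z_5),\dots$ give $\lfloor n/2\rfloor-1$ stable coexistence equilibria, in addition to the two survival equilibria. ∎

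**Proof of Theorem 2.** Use the sensors $i_k$, with thresholds $\theta_k$. Put $b_{ji_k}=M_k$ for $j\in\Gamma(i_k)\setminus\{i_k\}$, and let all other off-diagonal entries be zero. The nodes of $R$ are idle. Let $C$ be the largest row sum of $A$, so that $H<C\mathbf 1$.

Call $u\ge0$ a *seed* if $H_l(u)>u_l$ whenever $u_l>0$. By monotonicity, the maximum of two seeds is a seed. A nonzero seed extends to a positive one: give its zero entries sufficiently small values, one at a time, in order of distance from its support.

*Step 1.* Since $\rho(A_{RR})>1$, a small multiple of a nonnegative Perron vector of $A_{RR}$, extended by zero, is a seed $u^0$. Number the sensors by nondecreasing distance from the support of $u^0$, and choose a shortest path from that support to each $i_k$.

This path meets $\Gamma(i_k)$ exactly in its last two nodes. It avoids $\Gamma(i_h)$ for $h>k$. Indeed, by disjointness a node of $\Gamma(i_h)$ would precede those two nodes, making $i_h$ strictly closer than $i_k$.

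*Step 2.* We choose $\theta_k$, $M_k$ and a seed $u^k$ inductively. Write $i=i_k$, and let $j$ be its predecessor on the path. The rows of $B$ at path nodes before $j$ are already fixed. By (3),

$$
\hat x_l(\lambda)\ge\lambda_l/(1+\lambda_l+(B\mathbf 1)_l).
$$

We can therefore extend $u^0$ along the path up to $j$ by small positive values, so that it is a seed whatever the remaining parameters are. At any earlier sensor $i_h$ on the path, keep the value below $\theta_h/2$.

The inequality

$$
a_{ii}\frac{\theta}{1+\theta}+a_{ij}\frac{u_j}{1+u_j}>\theta
$$

holds at $\theta=\max\{0,a_{ii}-1\}$. Choose a slightly larger $\theta_k$ for which it still holds, and assign that value to node $i$. The sensor is then off, so $\hat x_j=u_j/(1+u_j)$. The result is a seed $u^k$.

Since $a_{ii}<1+\theta_k$, we can now choose $M_k$ with

$$
\frac{a_{ii}\theta_k}{2(1+\theta_k)}+\frac{2C^2(1+\theta_k)}{M_k\theta_k}<\frac{\theta_k}{2}. \tag{11}
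$$

*Step 3.* Let $O\subseteq\{1,\dots,m\}$. Put $v_{i_k}=\theta_k/2$ for $k\notin O$, and $v_l=C$ at all other nodes. For $k\notin O$, the left side of (11) bounds $H_{i_k}(v)$. Hence $H(v)<v$.

Take the maximum of $u^0$ and the seeds $u^k$ with $k\in O$, and extend it to a positive seed $u\le v$. Then $[u,v]$ is a trap in which exactly the sensors indexed by $O$ are off. Lemma 2 applies with $K=2^m$. ∎

**Proof of Corollary 1.** Let $m$ be the stated lower bound; we may assume $m\ge1$. Write $\rho=\rho(A)$, let $w$ be the Perron vector of unit Euclidean norm, and give node $i$ mass $w_i^2$.

The masses of the sets $\Gamma(i)$ sum to at most $d+1$. At least $n/2$ of them therefore have mass at most $2(d+1)/n$. Each meets at most $(d+1)^2$ of these sets, so we can greedily choose $m$ disjoint ones. Their union has mass $h\le2m(d+1)/n<(1-1/\rho)/2$. For its complement $R$,

$$
\rho(A_{RR})\ge w_R^\top A_{RR}w_R\ge\rho(1-2h)>1.
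$$

Apply Theorem 2 and (2). ∎

**Proof of Theorem 3.** There are finitely many choices of the deleted set, so fix one, with complement $R$. Split it into $o$ and groups $Z_1,\dots,Z_m$ of size $2m$. Split $R$ into $2m$ sensors and a nonempty set $U$. Take $f=0$, and let $x^0$ be the endemic equilibrium of $A_{RR}$, extended by zero. This satisfies (5).

The matrix $AD$ depends only on the columns of $A$ indexed by $R$. With those columns fixed,

$$
W_{SZ_k}=[(I-AD)^{-1}]_{S\mathcal V}\,A_{\mathcal VZ_k},
$$

and the first factor has full row rank. Thus $\det W_{SZ_k}$ is a nonzero polynomial in the entries of $A_{\mathcal VZ_k}$. By Fubini's theorem, all $m$ determinants are nonzero for almost every $A$ under consideration.

We can then satisfy (C1) with $\phi^k$ supported on $Z_k$. Since $W\ge0$, this vector has entries of both signs, and scaling it gives (C2). Condition (C3) is trivial. Apply Lemma 3. ∎

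For the last proof we need a reweighting result of Cohen et al.

**Lemma 4** ([13, Lemma 1]). *Let $V$ be a real matrix with $t$ columns, and let $\alpha>0$. There are row weights $w_l\in[0,1]$, all but at most $t/\alpha$ of them equal to one, such that the orthogonal projection $\Pi$ onto the column space of $\operatorname{diag}(w)V$ has $\Pi_{ll}\le\alpha$ for all $l$.*

We also use the Chernoff bound. If independent random variables lie in $[0,b]$ and their sum has mean at most $\mu\le\eta$, then the sum exceeds $\eta$ with probability at most $(e\mu/\eta)^{\eta/b}$.

**Proof of Theorem 4.** Put $\eta=\gamma/100$, and define $c$ by $444c^{3/2}=\eta/6$. Throughout, $n$ is large in terms of $\gamma$ alone. We carry out Steps 1 and 2 of the procedure with two relays per switch.

*Step 1: sensors and source.* Choose disjoint sets $T,C$ of size $2m+1$ with $A_{TC}$ nonsingular. Write $T=S\cup\{p\}$. Each sensor has an in-neighbour in $C$, and we shall keep $C\subset U$.

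Fix a root node. Among the other nodes satisfying hypothesis 2, keep those whose distance from the root has the more common parity. This gives a set $Q$ with $|Q|\ge n/5$, each member of which has an in-neighbour outside $Q$. Choose $o\in Q\setminus(T\cup C)$, and let $E=\mathcal V\setminus(T\cup\{o\})$.

*Step 2: relays.* Apply Lemma 4 to $P_{TE}^\top$ with $\alpha=48m/n$. At most $n/16$ weights differ from one. The set $Q'$ of nodes in $(Q\cap E)\setminus C$ with weight one therefore has size at least $n/8$.

For $l\in E$ and $j\in Q'$, put $F_{lj}=w_l\Pi_{lj}$. The projection $\Pi$ fixes $\operatorname{diag}(w)P_{TE}^\top$. It also satisfies $\Pi_{lj}^2\le\Pi_{ll}\Pi_{jj}$ and $\sum_j\Pi_{lj}^2=\Pi_{ll}$. Hence

$$
P_{Tj}=\sum_{l\in E}P_{Tl}F_{lj},\qquad|F_{lj}|\le\alpha,\qquad\sum_{j\in Q'}|F_{lj}|\le\sqrt{n\alpha}. \tag{12}
$$

Select each node of $Q'$ independently with probability $64m/n$. By Chebyshev's inequality, at least $2m$ nodes are selected with probability at least $7/9$. For fixed $l$, we estimate two sums over the selected nodes $j$.

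- The sum of $|F_{lj}|$ has mean at most $444m^{3/2}/n\le\eta/6$. It exceeds $\eta$ with probability at most $2^{-\eta/\alpha}$, where $\alpha\le48cn^{-1/3}$.
- The sum of $P_{lj}$ over $j\ne l$ has mean at most $64m/n$, and its terms are at most $\eta/4$. It exceeds $\eta$ with probability at most $(64em/(\eta n))^4=O(n^{-4/3})$.

By a union bound, some selection has at least $2m$ nodes and keeps all these sums at most $\eta$. Let $Z$ consist of $2m$ of its nodes. Then

$$
\sum_{j\in Z}|F_{lj}|\le\eta\quad(l\in E),\qquad\sum_{j\in Z}P_{lj}\le\eta\quad(l\notin Z). \tag{13}
$$

Split $Z$ into pairs $Z_k=\{j_k,j_k'\}$, and let $U=\mathcal V\setminus(S\cup Z\cup\{o\})$.

*Step 3: base state.* Put $f_l=\bar\lambda_l/2$ on $U\setminus\{p\}$, and $f_l=0$ on $T$. Define $\Psi_l(x)=(Ax)_l/(1+(Ax)_l+f_l)$ on $S\cup U$, and $\Psi_l=0$ elsewhere. This map is monotone, and $\Psi(\bar x)\le\bar x$.

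Let $\underline x=\bar x/4$ on $S\cup U$, and zero elsewhere. For $l\in S\cup U$, the share of $Z\cup\{o\}$ in row $l$ of $P$ is at most $5\eta/4\le\gamma/4$. Therefore

$$
\Psi_l(\underline x)\ge\frac{(1-\gamma/4)\bar\lambda_l/4}{1+3\bar\lambda_l/4}=\frac{1-\gamma/4}{1-\bar x_l/4}\cdot\frac{\bar x_l}4\ge\underline x_l .
$$

So $\Psi$ has a fixed point $x^0\in[\underline x,\bar x]$. Each node of $Z\cup\{o\}\subseteq Q$ has an in-neighbour outside $Q$. Hence $0<\lambda^0\le\bar\lambda$, and (5) holds. For $l\in U\setminus\{p\}$,

$$
\chi_lf_l=x^0_l\,\frac{f_l}{1+\lambda_l^0+f_l}\ge\frac{\bar x_l}{4}\cdot\frac{\bar x_l}{3}\ge\frac{\gamma\bar x_l}{12},\qquad D_{ll}\bar\lambda_l\le\frac{\bar\lambda_l}{1+f_l}\le2\bar x_l. \tag{14}
$$

*Step 4: cancelling the interference.* Define

$$
G=(I_{EZ}-F_{EZ})(I-F_{ZZ})^{-1}.
$$

The inverse exists by (13). By (12), $P_{TE}G=0$. Also $G_{ZZ}=I$, and every other row of $G$ has absolute sum at most $\eta/(1-\eta)\le2\eta$.

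Let $\zeta^k$ be column $j_k$ of $G$ minus column $j_k'$, extended by zero outside $E$. Then $\sum_k|\zeta_l^k|$ equals one on $Z$ and is at most $2\eta$ elsewhere. By (13), $\sum_k|(P\zeta^k)_l|\le3\eta$ for $l\notin Z$.

Put $\xi^k=\bar x\circ\zeta^k$ and $\psi^k=(I-DA)\xi^k$. Then

$$
W\psi^k=A\xi^k=\bar\lambda\circ P\zeta^k,
$$

which vanishes on $T$. Thus $\psi^k$ is supported on $Z_k\cup(U\setminus\{p\})$. Its entries on $Z_k$ are $\bar x_{j_k}$ and $-\bar x_{j_k'}$, which gives (C2) because $\kappa\le\bar x$. For $l\in U\setminus\{p\}$, (14) gives

$$
\sum_k|\psi_l^k|\le\bar x_l(2\eta+2\cdot3\eta)<\frac{\gamma\bar x_l}{12}\le\chi_lf_l. \tag{15}
$$

*Step 5: adding the signal.* Let $h^k\in\mathbb R^T$ equal $-1$ at $i_k^+$, equal $1$ at $i_k^-$, and vanish elsewhere. Define $\tilde\xi^k$, supported on $T\cup C$, by

$$
\tilde\xi_T^k=D_{TT}h^k,\qquad\tilde\xi^k_C=A_{TC}^{-1}(h^k-A_{TT}D_{TT}h^k).
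$$

Then $(A\tilde\xi^k)_T=h^k$. Consequently $\tilde\psi^k=(I-DA)\tilde\xi^k$ is supported on $U\setminus\{p\}$, and $(W\tilde\psi^k)_T=h^k$.

For every $\delta>0$, the vectors $\phi^k=\psi^k+\delta\tilde\psi^k$ satisfy (C1) and (C2). Since (15) is strict, they also satisfy (C3) when $\delta$ is small. Lemma 3 gives $N(A)>2^m$. ∎
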